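# Linear Convergence of Unsafeguarded LAMA Requires Exponentially Long Steps in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Learned Alternating Minimization Algorithm (LAMA) combines residual updates, whose step sizes are learned, with a block coordinate descent safeguard. We study how well the residual updates can do alone when the regularizers are smooth and the objective is strongly convex. The safeguard then reaches accuracy $e^{-\ell}$ in $O(\ell)$ iterations. For every large $\ell$ we construct a well-conditioned problem on which the residual updates need $\Omega\big(\ell\sqrt{1+\ell/\log H}\big)$ phases for any step sizes in $[0,H]$, $H\ge2$, even step sizes tuned to that problem. Conversely, once $H$ exceeds a constant, one schedule solves every problem of the class in $O\big(\ell(1+\ell/\log H)\big)$ phases. Thus the residual updates match the safeguard in the worst case if and only if $H=e^{\Omega(\ell)}$. Bounded steps suffice when either regularizer is absent. The worst case is taken over general matrices and general smooth regularizers.

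## 1 Introduction

Dual-domain methods for sparse-view CT reconstruct the image and the full sinogram together. Ding et al. [1] introduced LAMA for a variational model with a learned regularizer in each domain. As in the learnable descent algorithm [2], each block takes a gradient step on the data term and then, from the resulting point, a gradient step on its regularizer. If this residual update fails a descent test, block coordinate descent (BCD) replaces it.

The experiments in [1] favor the residual update over BCD. However, the convergence proofs and complexity bounds [1, 3, 4] rely only on the test and on BCD. They leave open what the residual update can achieve with well-chosen step sizes.

The closest earlier results concern the incremental gradient method, since each block update is one pass of that method over two functions. On smooth strongly convex sums, Gürbüzbalaban, Ozdaglar and Parrilo [5] proved an $O(1/K)$ distance bound after $K$ passes. They also gave a matching asymptotic lower bound when the functions share a step size. The lower bounds in [6, 7] assume a constant step size. For ordinary gradient descent, long steps improve the dependence on the condition number [8], and the limit of this improvement is now known [9]. Splitting schemes with nonnegative coefficients face an order barrier [10]. None of these results covers two coupled blocks with four independent step sizes per phase.

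We show that the second block changes the picture. With bounded step sizes, the residual network can reach error $\exp(-cK^{1/2})$ at depth $K$, far below $1/K$. Our main result is that its worst-case error is nevertheless at least $\exp(-CK^{2/3})$. Hence no bounded nonnegative step sizes, however they are trained, recover the linear rate of BCD [11].

The lower bound uses Nesterov's chain quadratic [12], with its links divided between two functions as in Arjevani and Shamir [13]. That device alone gives only $\Omega(\ell)$ phases. The new ingredient is a proof that the network cannot switch quickly between accurate evaluations of the two regularizers unless its steps are tiny. In the upper bound, the sinogram stores a correction that cancels the splitting error. Aggregated gradient methods [14] use extra memory for the same purpose, whereas our schedule uses only the existing variables.

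## 2 Variational Model

The model of [1] is
$$
\Phi(x,z)=f(x,z)+R(x)+Q(z),\qquad f(x,z)=\tfrac12\|Ax-z\|^2+\tfrac\lambda2\|P_0z-s\|^2. \tag{1}
$$
Here $x$ is the image, $z$ is the full sinogram, $P_0$ selects the measured rays, $s$ is the data, and $\lambda>0$ is fixed. We write $Y=(x,z)$.

For a fixed smoothing factor, the regularizers of [1] have Lipschitz gradients. We work in this setting and treat $R$ and $Q$ as arbitrary functions with Lipschitz gradients. They need not be convex or have a particular network form, and $A$ need not be a Radon matrix.

## 3 The Residual Alternating Minimization Scheme

Without the safeguard, phase $k$ of LAMA performs four *elementary steps* in this order:
$$
\begin{aligned}
&\text{Z-step:}\quad z\leftarrow z-\alpha_k\nabla_zf(x,z), &&\text{Q-step:}\quad z\leftarrow z-\hat\alpha_k\nabla Q(z),\\
&\text{X-step:}\quad x\leftarrow x-\beta_k\nabla_xf(x,z), &&\text{R-step:}\quad x\leftarrow x-\hat\beta_k\nabla R(x).
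\end{aligned}\tag{2}
$$
We call $K$ such phases a *residual network of depth $K$* and denote its output by $Y_K=(x_K,z_K)$. The $4K$ step sizes are independent nonnegative parameters, and arithmetic is exact. Since zero steps are allowed, any sequence of $K$ elementary steps fits into $K$ phases.

At a minimizer, the gradients of $f$ and of the regularizers cancel, but they need not vanish. Each elementary step therefore tends to leave the minimizer, and the next gradient is evaluated at the wrong point.

## 4 Network Architecture

We now describe step sizes that nearly cancel this error. Let
$$D=I+\lambda P_0^\top P_0,\qquad \bar z(x)=D^{-1}(Ax+\lambda P_0^\top s).$$
A Z-step of length $h$ multiplies $z-\bar z(x)$ by $I-hD$. The matrix $D$ has only the eigenvalues $1$ and $1+\lambda$. A sequence of Z-steps can therefore multiply $z-\bar z(x)$ by any matrix $W$ that is scalar on each eigenspace (Lemma 5). We call this *rescaling by $W$*.

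Let $\sigma>0$, and suppose that $W=I-(\nu/\sigma)D$ is invertible. Rescale by $W^{-1}$, take an R-step of length $\sigma$, and rescale by $W$. This adds $\sigma WD^{-1}A\nabla R(x)$ to $z-\bar z(x)$ and subtracts $\sigma D^{-1}A\nabla R(x)$ from $\bar z(x)$. The resulting map is
$$
T_{\sigma,\nu}(x,z)=\big(x-\sigma\nabla R(x),\ z-\nu A\nabla R(x)\big). \tag{3}
$$

For $0<\xi\le\tau/2$, the cycle $G_\xi$ consists of five operations:

1. Apply $T_{\tau-\xi,\tau}$.
2. Take an X-step of length $\tau$.
3. Apply $T_{\xi,-\tau}$.
4. Take a Q-step of length $\tau$.
5. Rescale by $(I+\tau D)^{-1}$.

The network repeats this cycle. Its error at the minimizer is $O(\xi)$, and its rescalings have size $O(1/\xi)$. The objective need not decrease within a cycle.

## 5 Convergence Analysis

**Definition 1** (Admissible problem). Problem (1) is *$(L,\mu)$-admissible* if $\|A\|\le1$, the gradients $\nabla R$ and $\nabla Q$ are $L$-Lipschitz, and $\Phi$ is $\mu$-strongly convex. Its minimizer is denoted by $Y^*=(x^*,z^*)$.

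**Definition 2** (Precision). A network *reaches precision $\ell$* from $Y_0$ if
$$\|Y_K-Y^*\|\le e^{-\ell}\Delta,\qquad \Delta=\|Y_0-Y^*\|+\|\nabla R(x^*)\|.$$

For fixed $\lambda,L,\mu$, BCD with a small constant step reaches precision $\ell$ in $O(\ell)$ iterations [11]. The following results describe the residual network. Their proofs follow the references.

**Theorem 1.** There are $c,\ell_0>0$, depending only on $\lambda$, with the following property. For every $\ell\ge\ell_0$ there are a $(2,\frac1{10})$-admissible problem with $O(\ell)$ unknowns and $C^\infty$ regularizers, and an initial point $Y_0$, such that for every $H\ge2$ and all step sizes in $[0,H]$,
$$
\|x_K-x^*\|\le e^{-\ell}\Delta\quad\Longrightarrow\quad K\ge c\,\ell\Big(1+\frac{\ell}{\log H}\Big)^{1/2}.
$$

The step sizes in Theorem 1 may depend on the model, the data, the initial point and $K$. Only the final image has to be accurate.

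**Theorem 2.** There are constants $H_0=H_0(\lambda)$ and $C=C(\lambda,L,\mu)$ such that the following holds for all $\ell\ge1$ and $H\ge H_0$. One schedule of step sizes in $[0,H]$, of depth
$$
K\le C\ell\Big(1+\frac{\ell}{\log H}\Big),
$$
reaches precision $\ell$ on every $(L,\mu)$-admissible problem from every initial point. On each of the subclasses $R=0$ and $Q=0$, a schedule in $[0,H_0]$ of depth at most $C\ell$ does so.

**Corollary 1.** Fix $L\ge2$ and $0<\mu\le\frac1{10}$, and allow step sizes in $[0,H(\ell)]$ with $H(\ell)\ge2$. As $\ell\to\infty$, depth $O(\ell)$ suffices to reach precision $\ell$ on all $(L,\mu)$-admissible problems if and only if $\log H(\ell)=\Omega(\ell)$.

## 6 Conclusion

On smooth strongly convex problems, bounded learned step sizes make the residual network of LAMA faster than every power of $1/K$. With regularizers in both domains, however, it matches its safeguard in the worst case only when exponentially long steps are allowed.

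For fixed $H\ge H_0$, our bounds place the necessary depth between the orders $\ell^{3/2}$ and $\ell^2$. We have not determined the exact exponent. The lower bound is asymptotic and uses a constructed problem, so it does not conflict with the 15-phase experiments in [1].

## Supplementary Materials

We first construct the problem for Theorem 1. Let $n\ge6$ with $n\equiv2\pmod4$, and put $\delta=e^{-n}$. Let $\frac12=t_1<\dots<t_n=1$ be equally spaced. Split $x=(x^a,x^b,x^c)$ and $z=(z^a,z^b,z^c)$ into blocks in $\mathbb R^n$, and set
$$Ax=\big((\sqrt{t_i}\,x_i^a)_{i=1}^n,\ 0,\ x^c\big).$$
Only $z_1^c$ is measured, and $s=\delta/(40\lambda)$. The initial point is $x_0=0$, $z_0=(-\mathbf 1,-\mathbf 1,0)$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Let $\psi(u)=\|u\|^2/(1+\|u\|^2)$, and define
$$
\begin{aligned}
R(x)={}&\tfrac12\|x^a\|^2-\sum_i\sqrt{t_i}\,x_i^a+\tfrac12\sum_it_i(x_i^b)^2+\tfrac12\|x^c\|^2\\
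&+\theta\sqrt{\delta/n}\;\chi(\|x^b\|)\,\langle\mathbf 1,x^b\rangle\,\psi(x^a)
+\theta\chi\Big(\frac{\|x\|}\delta\Big)\sum_{i<n,\ i\text{ even}}x_i^cx_{i+1}^c,\\[4pt]
Q(z)={}&\langle\mathbf 1,z^a+z^b\rangle+\tfrac12\sum_it_i(z_i^b+1)^2
+\theta\chi\Big(\frac{\|z-z_0\|}\delta\Big)\sum_{i<n,\ i\text{ odd}}z_i^cz_{i+1}^c .
\end{aligned}
$$
We call the term containing $\psi$ the *monitor*, and the other two terms containing $\theta$ the *gates*.

Each of these three terms has Hessian norm $O(\theta)$, uniformly in $n$. Indeed, a gate has the form $\theta\delta^2G(\cdot/\delta)$ after translation, where $G$ is a radial cutoff times a quadratic form of norm at most one. The monitor is $\theta\sqrt\delta$ times a product of two functions with uniformly bounded $C^2$ norms.

Fix an absolute constant $\theta>0$ so small that:

- each of the three Hessians has norm at most $1/45$;
- the gradient of the monitor has norm at most $\sqrt\delta$;
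- $\theta(1+\|\chi'\|_\infty)\le1$.

Number the elementary steps $j=1,\dots,N$, where $N=4K$, and let $h_j\in[0,H]$ be their lengths. An R-step is *open* if $\|x\|<\delta$ at its input. A Q-step is *open* if $\|z-z_0\|<\delta$ at its input. The gradient of a gate has norm at most $\delta$ at an open step and vanishes otherwise.

The $c$-blocks form a chain that advances only through alternating open Q-steps and R-steps. The $a$-blocks make this alternation expensive. The $b$-blocks rule out shortcuts.

**Lemma 1.** The problem is $(2,\frac1{10})$-admissible, $\Delta\le\sqrt n+2$, and $|(x^*)_n^c|\ge e^{-C_1n}$ for some $C_1=C_1(\lambda)$.

**Proof.** Since $\|A\|\le1$, we have
$$\|x\|^2+\|z\|^2\le6\big(\|Ax-z\|^2+\tfrac12\|x\|^2\big).$$
So $\Phi$ without the monitor and gates is $\frac16$-strongly convex. Admissibility follows because $\frac16-\frac3{45}=\frac1{10}$ and the quadratic parts of $R$ and $Q$ have Hessian norm at most one.

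Fix the $a$- and $b$-blocks at their initial values, replace both gate cutoffs by $1$, and minimize the resulting quadratic in $(x^c,z^c)$. Its minimizer has norm at most $10\lambda s=\delta/4$. The cutoffs equal $1$ near this point, and the partial gradients in the $a$- and $b$-blocks vanish there. So this point is $Y^*$. The bound on $\Delta$ follows from $\|\nabla R(0)\|\le\sqrt n$.

In the order $x_1^c,z_1^c,z_2^c,x_2^c,x_3^c,z_3^c,\dots,z_n^c,x_n^c$, the optimality system is tridiagonal. Its entries next to the diagonal are $-1$ or $\theta$, and its diagonal entries lie in $[1,2+\lambda]$. Only the second equation has a nonzero right side, namely $\delta/40$.

Solve the homogeneous equations from the last one backwards, and use the first equation $2x_1^c=z_1^c$. This bounds every unknown by $C^n|(x^*)_n^c|$. The second equation then gives $\delta/40\le C^n|(x^*)_n^c|$ with a larger $C$. ∎

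For a polynomial $p(t)=\sum_kp_kt^k$ and $\rho>0$, write $\|p\|_\rho=\sum_k|p_k|\rho^k$.

**Lemma 2.** If $\deg p\le d$ and $1\le d\le n-1$, then $\|p\|_1\le44^d\max_i|p(t_i)|$.

**Proof.** Choose $d+1$ of the $t_i$ in arithmetic progression with spacing $g\ge1/(4d)$. The $k$-th Lagrange polynomial has $\|\cdot\|_1$-norm at most $2^d/(g^dk!(d-k)!)$. These bounds sum to $4^d/(g^dd!)\le(16e)^d\le44^d$. ∎

The next lemma is the main estimate.

**Lemma 3.** There is an absolute constant $c_0>0$ with the following property. Let $j_1<\dots<j_5$ be open steps of types Q, R, Q, R, Q. If an integer $m$ satisfies $j_5-j_1\le m$ and $m^2\log H\le c_0n$, then
$$h_{j_2}\le e^{-n/(64m)}.$$

**Proof.** Write $\Gamma$ for a quantity $H^{Cm}$, where the absolute constant $C$ may increase from one occurrence to the next. Then $\Gamma\le\delta^{-Cc_0/m}$. We choose $c_0$ last, small enough for the finitely many comparisons below between $\Gamma$ and powers of $\delta$. A small $c_0$ also forces $n$ to be large and $2m\le n-1$.

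*Step 1: the Z-steps are not too close to singular.* Put $v=z_i^b+1$. Apart from an error of at most $H\delta$ per step from the gate, $v$ follows the recursion
$$
\text{Z: } 1-v\leftarrow(1-h)(1-v),\qquad \text{Q: } v\leftarrow v-h(1+tv)
$$
with $t=t_i$. Run this recursion exactly from $v=0$ through steps $j_1,\dots,j_5-1$. The result is a polynomial $p(t)$ of degree at most $m$.

Since $j_1$ and $j_5$ are open, $|p(t_i)|\le\Gamma\delta$ for all $i$. Lemma 2 gives $|p(-1)|\le\Gamma\delta\le\frac12$. At $t=-1$, a Q-step multiplies $1-v$ by $1+h$. Hence, over these steps,
$$\prod_{\text{Z-steps}}|1-h_j|\prod_{\text{Q-steps}}(1+h_j)=|1-p(-1)|\ge\tfrac12 .$$
Every factor is at most $1+H$, so
$$
\prod_{\text{Z-steps in }[j_1,j_5)}\min\{1,|1-h_j|\}\ge\Gamma^{-1}. \tag{4}
$$

*Step 2: every R-step is tiny or starts near $x^a=0$.* Only R-steps change $x^b$. At the input of $j_2$ we have $\|x^b\|<\delta$. Therefore $\|x^b\|\le\Gamma\sqrt\delta<\frac12$ up to the input of $j_4$, and the cutoff in the monitor equals $1$.

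Let $\psi_j$ be the value of $\psi(x^a)$ at the input of step $j$. An R-step in $[j_2,j_4)$ acts by
$$x_i^b\leftarrow(1-h_jt_i)x_i^b-\theta\sqrt{\delta/n}\;h_j\psi_j+O(H\delta).$$
Since $j_4$ is open, the polynomial
$$S(t)=\sum_jh_j\psi_j\prod_{l>j}(1-h_lt)$$
satisfies $|S(t_i)|\le\Gamma\sqrt{n\delta}$ for all $i$. Here $j$ and $l$ range over the R-steps in $[j_2,j_4)$.

Put $\omega=\delta^{1/8}$. By Lemma 2,
$$\sum_jh_j\psi_j=S(0)\le\Gamma\sqrt{n\delta}\le\omega^3/2 .$$
All terms are nonnegative. Call an R-step in $[j_2,j_4]$ *active* if $h_j\ge\omega$ or $j\in\{j_2,j_4\}$. We conclude that
$$
\|x^a\|\le\omega\quad\text{at the input of every active R-step.} \tag{5}
$$

*Step 3: reduction to a scalar recursion.* Put $w=1+\sqrt{t_i}\,x_i^a$ and $v=1+z_i^a$. Consider the following recursion with parameters $t$ and $\gamma$:
$$
\begin{aligned}
&\text{Z: } v\leftarrow v+h(w-v), &&\text{Q: } v\leftarrow v-h\gamma,\\
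&\text{X: } w\leftarrow w-ht(w-v), &&\text{active R: } w\leftarrow w+ht\gamma .
\end{aligned}\tag{6}
$$
Inactive R-steps do nothing in (6).

The true R-step is $w\leftarrow w+ht_i-h(w-1)+O(h\sqrt\delta)$. By (5), the true iterates on $[j_2,j_4)$ therefore follow (6) with $t=t_i$ and $\gamma=1$, up to an error $O(H\omega(1+|w|))$ per step.

Start (6) at the input of $j_2$ from $(w,v)=(\gamma,V)$. Define the *test forms* to be

- the value of $w-\gamma$ at the input of each active R-step, and
- the value of $v$ at the input of $j_3$.

Each test form is linear in $(V,\gamma)$. Its two coefficients are polynomials in $t$ of degree at most $m$, bounded by $\Gamma$ on $[0,1]$.

Take $t=t_i$, $\gamma=1$, and $V$ equal to the true value of $v$ at the input of $j_2$. The true and exact recursions then differ by at most $\Gamma\omega(1+|V|)$. By (5) and the openness of $j_3$, every test form has modulus at most $\Gamma\omega$ on the unit vector $(V,1)/\|(V,1)\|$. Consequently the determinant of any two test forms has modulus at most $\Gamma\omega$ at every $t_i$.

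These determinants have degree at most $2m$. Put
$$T=\omega^{-1/(4m)}=e^{n/(32m)}.$$
By Lemma 2, their moduli are at most $\Gamma\omega T^{2m}=\Gamma\omega^{1/2}$ whenever $|t|\le T$.

Fix a real $t$ in this range. Choose a test form of largest norm $r$ and a unit vector in its kernel. On this vector, every test form has modulus at most $\min\{r,\Gamma\omega^{1/2}/r\}\le\Gamma\omega^{1/4}$, and the same conclusion is trivial if $r=0$. With $\eta=\omega^{1/5}$, we have proved:

> (∗) For every $t\in[-T,T]$ there is a unit vector $(V,\gamma)$ on which all test forms have modulus at most $\eta$.

*Step 4: choice of a large negative $t$.* Let $j'\le j_4$ be the first active R-step after $j_3$. The Z- and X-steps in (6) are linear and fix $(1,1)$. For $j_3\le l\le j'$, the first row of their product over $[l,j')$ therefore has the form $(M_l(t),\,1-M_l(t))$. Here $M_{j'}=1$ and
$$
M_l=\begin{cases}(1-h_lt)M_{l+1}&\text{at an X-step},\\ 1+(1-h_l)(M_{l+1}-1)&\text{at a Z-step},\\ M_{l+1}&\text{otherwise.}\end{cases}
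$$
In particular $M_l(0)=1$. For any $\rho>0$, the ratio $\|M_l\|_\rho/\|M_{l+1}\|_\rho$ lies between $|1-h_l\rho|$ and $1+h_l\rho$ at an X-step. At a Z-step we have
$$\|M_l\|_\rho=1+|1-h_l|\big(\|M_{l+1}\|_\rho-1\big),$$
so the ratio lies between $1$ and $|1-h_l|$.

Let $B=\prod(1+h_lT)\ge1$, where the product is over the X-steps in $[j_3,j')$. The upper bounds on the ratios give $\|M_l\|_T\le\Gamma B$ for all $l$.

The polynomial $u\mapsto\prod(1-h_lTu)$ has $\|\cdot\|_1$-norm $B$. By Lemma 2, some $\rho\in[T/2,T]$ satisfies $\prod|1-h_l\rho|\ge44^{-m}B$. The lower bounds on the ratios and (4) now give
$$\|M_{j_3}\|_T\ge\|M_{j_3}\|_\rho\ge\Gamma^{-1}B.$$
Applying Lemma 2 to $u\mapsto M_{j_3}(-Tu)$, we find $t\in[-T,-T/2]$ with $|M_{j_3}(t)|\ge\Gamma^{-1}B$.

Fix this $t$ and the vector $(V,\gamma)$ from (∗). Let $(w_l,v_l)$ be the state of (6) at the input of step $l$. Then
$$
w_{j'}=M_{j_3}w_{j_3}+(1-M_{j_3})v_{j_3}-\gamma\sum_{\text{Q-steps }l\in[j_3,j')}h_l(1-M_{l+1}).
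$$
By (∗), $|w_{j'}|\le|\gamma|+\eta$ and $|v_{j_3}|\le\eta$. Dividing by $M_{j_3}(t)$ cancels the factor $B$, and we obtain
$$
|w_{j_3}|\le\Gamma(|\gamma|+\eta). \tag{7}
$$

*Step 5: running the recursion backwards.* We follow $E=\max\{|w|,|v|,|\gamma|+\eta\}$ from the input of $j_3$ back to the output of $j_2$.

- Undoing an X-step replaces $w$ by $(w+h|t|v)/(1+h|t|)$, because $t<0$. This does not increase $E$.
- Undoing an active R-step gives $|w|\le|\gamma|+\eta$, by (∗). This does not increase $E$.
- Undoing a Q-step multiplies $E$ by at most $1+H$.
- Undoing a Z-step multiplies $E$ by at most $(1+H)/\min\{1,|1-h|\}$.

The state at the output of $j_2$ is $(\gamma(1+h_{j_2}t),\,V)$. By (4) and (7),
$$
\max\{|\gamma|\,|1+h_{j_2}t|,\ |V|+|\gamma|\}\le\Gamma(|\gamma|+\eta).
$$
Since $|V|+|\gamma|\ge1$ and $\Gamma\eta\le\frac12$, we get $|\gamma|\ge1/(2\Gamma)\ge\eta$. Hence $|1+h_{j_2}t|\le2\Gamma$. As $|t|\ge T/2$, this yields
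$$h_{j_2}\le\Gamma/T\le e^{(Cc_0-1/32)n/m}\le e^{-n/(64m)}.\qquad∎$$

**Lemma 4.** Suppose that $\|x_K-x^*\|\le\frac12e^{-C_1n}$. Then there are open steps $k_2<k_3<\dots<k_n$, of type Q for even subscripts and type R for odd subscripts, such that
$$
\sum_{i=2}^n\log\frac{H}{h_{k_i}}\le C_2N\log H,\qquad C_2=C_2(\lambda). \tag{8}
$$
In particular, $N\ge n-1$.

**Proof.** For $i\ge2$, let $a_i(j)$ be the largest of $|x_l^c|$ and $|z_l^c|$ over $l\ge i$ after step $j$. Then $a_i(0)=0$. Put $a_1(j)=1$.

The Z- and X-steps couple only coordinates with the same index, and $s$ enters only at index $1$. Differentiating a gate cutoff contributes at most $\theta\|\chi'\|_\infty$ times the modulus of the coordinate being updated. The link between indices $i-1$ and $i$ acts only at open steps, of type Q for even $i$ and type R for odd $i$. At an open Q-step we also have $|z_1^c|\le1$. Therefore
$$
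a_i(j)\le(1+2H)\,a_i(j-1)+I_{ij}\,h_j\,a_{i-1}(j-1),
$$
where $I_{ij}=1$ if step $j$ is open and of the type assigned to $i$, and $I_{ij}=0$ otherwise.

Iterating this inequality and using Lemma 1, we get
$$
\tfrac12e^{-C_1n}\le a_n(N)\le(1+2H)^N\sum_{k_2<\dots<k_n}\ \prod_{i=2}^nI_{ik_i}h_{k_i}.
$$
The sum is nonzero, so $N\ge n-1$. It has at most $2^N$ terms. Taking the logarithm of its largest term gives (8). ∎

**Proof of Theorem 1.** Let $n$ be the largest integer with $n\equiv2\pmod4$ and $(C_1+1)n\le\ell$. For large $\ell$, this $n$ is comparable to $\ell$, and Lemma 1 gives $e^{-\ell}\Delta\le\frac12e^{-C_1n}$. So Lemma 4 applies, and $N\ge n-1$.

Put $m=\lfloor(c_0n/\log H)^{1/2}\rfloor$. If $m=0$, then $n/\log H<1/c_0$, and the bound $N\ge n-1$ already proves the claim.

Suppose that $m\ge1$. Divide the steps from Lemma 4 into $g=(n-2)/4\ge n/6$ groups
$$(k_{4r+2},\dots,k_{4r+6}),\qquad 0\le r<g.$$
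Each group has types Q, R, Q, R, Q, and consecutive groups share only an endpoint.

If at least $g/2$ groups satisfy $k_{4r+6}-k_{4r+2}>m$, then $N\ge gm/2$. Otherwise Lemma 3 applies to at least $g/2$ groups. All terms in (8) are nonnegative, so
$$\frac g2\cdot\frac{n}{64m}\le C_2N\log H.$$
In both cases $N\ge c\,n^{3/2}(\log H)^{-1/2}$. Together with $N\ge n-1$ and $N=4K$, this proves the theorem. ∎

It remains to analyze the network of Section 4.

**Lemma 5.** There is $H_0=H_0(\lambda)$ with the following property. Let $H\ge H_0$ and $B\ge1$. Let $W$ act as real scalars $m_0$ and $m_1$ on the eigenspaces of $D$ for $1$ and $1+\lambda$, where $|m_0|,|m_1|\le B$. Then rescaling by $W$ takes $O(1+\log B/\log H)$ Z-steps with lengths in $[0,H]$.

**Proof.** Put $M=C_\lambda B$. Let $q$ be the polynomial of degree at most two with
$$q(0)=1,\qquad q(1)=\frac{m_0}{1-M},\qquad q(1+\lambda)=\frac{m_1}{1-M(1+\lambda)}.$$
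For a large constant $C_\lambda\ge2$, its coefficients are close to those of $(1-t)(1-t/(1+\lambda))$, which has simple real roots. Hence $q(t)=(1-h_1t)(1-h_2t)$ with $h_1,h_2\in(0,2)$. The three steps $M,h_1,h_2$ realize $(I-MD)q(D)=W$.

Set $H_0=C_\lambda^2$. The three steps lie in $[0,H]$ whenever $B\le\sqrt H$. A general $W$ is a product of $O(1+\log B/\log H)$ matrices of this kind. ∎

**Proof of Theorem 2.** Constants in this proof depend only on $\lambda,L,\mu$. Formula (3) also makes sense for $\xi=0$ and defines a comparison map $G_0$. Since $T_{\tau,\tau}$ leaves $Ax-z$ unchanged, $G_0(x,z)=(x^+,z^+)$ is given by
$$
\begin{aligned}
x^+&=x-\tau\nabla_x\Phi(x,z),\\
z'&=z+\tau A\big(\nabla R(x^+)-\nabla R(x)\big),\\
z^+&=z'-\tau(I+\tau D)^{-1}\nabla_z\Phi(x^+,z').
\end{aligned}
$$
Thus $G_0(Y)=Y-\tau\nabla\Phi(Y)+O(\tau^2\|\nabla\Phi(Y)\|)$. By strong convexity, we can fix a small $\tau\in(0,1]$ such that
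$$\|G_0(Y)-Y^*\|\le(1-\mu\tau/2)\|Y-Y^*\|.$$

The maps in (3) used by the cycle, and its other three operations, have Lipschitz constants bounded uniformly in $\xi$. Passing from $0$ to $\xi$ changes operations 1 and 3 by $\pm\xi\nabla R$ at their inputs. Hence
$$\|G_\xi(Y)-G_0(Y)\|\le C\xi\big(\|Y-Y^*\|+\|\nabla R(x^*)\|\big).$$
Take $\xi=ce^{-\ell}$ with $c$ small. After $J=\lceil4\ell/(\mu\tau)\rceil$ cycles, the error is at most
$$(1-\mu\tau/4)^J\|Y_0-Y^*\|+\frac{4C\xi}{\mu\tau}\|\nabla R(x^*)\|\le e^{-\ell}\Delta.$$

Operations 1 and 3 use the matrices $I-\frac{\tau}{\tau-\xi}D$ and $I+\frac\tau\xi D$. Both are invertible, and they and their inverses have norm $O(1/\xi)$. By Lemma 5, a cycle takes $O(1+\ell/\log H)$ phases. This proves the general bound.

If $R=0$, omit operations 1 and 3. The cycle then equals $G_0$ and takes $O(1)$ phases with steps in $[0,H_0]$.

If $Q=0$, let
$$F(x)=\min_z\Phi(x,z)=\frac{\lambda}{2(1+\lambda)}\|P_0Ax-s\|^2+R(x).$$
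This function is $\mu$-strongly convex, and its gradient is $(L+1)$-Lipschitz. With $\tau=1/(L+1)$, alternate the two phases
$$(\alpha,\hat\alpha,\beta,\hat\beta)=\big(\tfrac1{1+\lambda},0,0,\tau\big)\quad\text{and}\quad(1,0,\tau,0).$$
The first gives $P_0z'-s=(P_0Ax-s)/(1+\lambda)$ and $x'=x-\tau\nabla R(x)$. The second gives $Ax'-z''=\lambda P_0^\top(P_0z'-s)$, and hence
$$x''=x-\tau\nabla F(x).$$
So every two phases perform one exact gradient step on $F$, and $O(\ell)$ phases give the required accuracy in $x$. A final rescaling by $0$ sets $z=\bar z(x)$, after which $\|z-z^*\|\le\|x-x^*\|$. ∎

Corollary 1 follows by comparing the bounds in Theorems 1 and 2.
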